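# HB-ZOIF: Influence Function Estimation with an Optimal, Sublinear Number of Forward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

The ZOIF method of He, Jiang, Ye and Chang (2026) estimates influence scores from loss values alone. Its error bound is vacuous unless the number of forward passes exceeds the parameter dimension $d$. The bound also depends on an uncontrolled solver residual, and it contains a curvature term that no budget removes. We propose HB-ZOIF, which keeps the three stages of ZOIF but computes the shared direction by a sketched heavy-ball recursion, and we prove a bound with none of these limitations.

Let $E_k$ be the best uniform error of a degree-$k$ polynomial approximation to $1/x$ on the spectral interval of the Hessian. For every fixed normalized accuracy $\varepsilon\in(E_k,E_{k-1})$, HB-ZOIF scores all $n$ candidates with $O\big(n+d^{k/(k+1)}\log^{1/(k+1)}(2n)\big)$ forward passes. Conversely, every adaptive randomized algorithm needs $\Omega(n+d^{k/(k+1)})$ forward passes, even for quadratic losses. This determines the optimal exponent of the dimension and the exact accuracies at which it changes. For damped influence, an effective rank replaces $d$, without any knowledge of the curvature subspace.

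## 1 Introduction

Influence functions (IFs) rank training samples by their first-order effect on a target loss (Koh and Liang, 2017). For a candidate $z_i$ and a proxy set of size $m_p$, the score is

$$
\mathcal I(z_i)=-m_p\,g_i^\top H^{-1}g, \tag{1}
$$

where $g_i$ is the gradient of the candidate, $g$ is the average proxy gradient, and $H$ is the empirical Hessian. Backpropagation makes these quantities expensive in memory. He et al. (2026) therefore introduced ZOIF, a zeroth-order (ZO) estimator of (1).

Suppose that gradients have norm at most $G$, that $H\succeq\mu I$, and that Hessians are $L_H$-Lipschitz. Their Theorem 1 bounds the score error, with probability $1-\delta$, by a quantity that is at least

$$
\frac{m_pG^2}{\mu}\sqrt{\frac{d}{Q_1\delta}}
+\frac{m_pG\,\tau_{\rm opt}}{\mu}
+\frac{m_pL_HG^3}{2\mu^3}. \tag{2}
$$

Here $Q_1$ counts the random directions spent on $g$, and $\tau_{\rm opt}$ is the residual of an inner solver whose convergence is not analyzed. The constant answer $0$ has error at most $m_pG^2/\mu$, so (2) is uninformative for $Q_1\le d/\delta$. Its last term remains however many forward passes are used.

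Their proof controls the Euclidean error in the vector $H^{-1}g$, although data selection needs only $n$ inner products with that vector. This suggests the question studied here: *how many forward passes do the scores themselves require?*

Our contributions are as follows.

- **A stronger deviation bound.** Theorem 1 has no solver residual and no curvature floor, and it depends on $\delta$ only logarithmically. For every fixed accuracy and condition number, the shared direction costs a number of forward passes sublinear in $d$. Each candidate still costs two passes.
- **A matching lower bound.** Theorem 2 applies to all adaptive algorithms with exact loss values. The two theorems determine the complexity up to a factor $O(\log^{1/(k+1)}(2n))$, and hence up to a constant for fixed $n$ (Corollary 3).
- **Effective rank without a known subspace.** The low-rank theorem of He et al. restricts all perturbations to a given subspace and estimates a projected score. Theorem 4 uses isotropic perturbations and estimates the full damped score, at a cost sublinear in the effective rank.

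## 2 Related Work

### 2.1 Approximate Computation of IFs

LiSSA (Agarwal et al., 2017) applies a polynomial of the Hessian through independent stochastic Hessian–vector products, and our Step 2 follows that pattern. The polynomial we use is Chebyshev's best approximation to $1/x$. Its three-term recurrence appears in Kraus et al. (2012) and has the form of the heavy-ball method (Polyak, 1964).

Hu et al. (2026) show that random projection preserves damped influence once the sketch size is linear in an effective dimension. They also show that this size is necessary for Gaussian sketches. Their guarantee is normalized differently from ours and is uniform over all gradients in the range of the curvature. Seth et al. (2026) study the extra damping that smaller sketches introduce. We never invert a sketched matrix, and we require accuracy only on the given pool.

### 2.2 Zeroth-Order and Sublinear Estimation

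Our finite differences are standard (Spall, 2000; Nesterov and Spokoiny, 2017). Malladi et al. (2023) obtain ZO optimization rates that are linear in an effective rank.

The closest precedent for our exponents is Kong and Valiant (2018). They combine polynomial approximation with unbiased moment estimates to estimate the unexplained variance of a well-conditioned regression from $d^{1-\Theta(1/\log(1/\varepsilon))}$ i.i.d. samples, and they prove a lower bound of the same form. We treat adaptively chosen loss evaluations, and we identify the exponent exactly. Similar exponents occur for the Boolean $k$-fold Forrelation problem (Aaronson and Ambainis, 2015; Bansal and Sinha, 2021).

Two ideas in our lower bound come from earlier work. Montanaro and Shao (2024) use Feynman's clock construction, with tridiagonal weights taken from approximation theory, to prove lower bounds for functions of sparse matrices. Sun et al. (2019) use rotation invariance to remove adaptivity from matrix queries. We build the clock from hidden Haar rotations and bound the information in their corners by spherical harmonics.

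## 3 Background and Problem Setup

### 3.1 Influence Functions

Fix a checkpoint $\theta_0\in\mathbb R^d$, candidates $z_1,\dots,z_n$, proxy samples $z'_1,\dots,z'_{m_p}$, and a loss $\ell$. Put

$$
g_i=\nabla\ell(\theta_0,z_i),\quad
H_i=\nabla^2\ell(\theta_0,z_i),\quad
H_0=\frac1n\sum_{i=1}^nH_i,\quad
g=\frac1{m_p}\sum_{j=1}^{m_p}\nabla\ell(\theta_0,z'_j).
$$

The target is (1) with $H=H_0+\lambda I$. We take $\lambda=0$ until Section 4.3.3, so that $\mathcal I$ is the first-order (FOIF) score of He et al. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius (Hilbert–Schmidt) norm.

### 3.2 Zeroth-Order Estimation

A *forward pass* returns the exact value $\ell(\theta,z)$ for one chosen parameter vector and one chosen sample. Algorithms may be randomized and adaptive, and they know the constants in the assumptions below.

For a radius $\alpha>0$, write $\bar u=u/\|u\|$ and define

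$$
D_z(u)=\frac{\|u\|}{2\alpha}\big[\ell(\theta_0+\alpha\bar u,z)-\ell(\theta_0-\alpha\bar u,z)\big],
$$

$$
D_z^2(u,v)=\frac{\|u\|\|v\|}{\alpha^2}\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,
\ell\Big(\theta_0+\frac\alpha2(\sigma\bar u+\sigma'\bar v),z\Big).
$$

Both are set to zero when an argument is zero. They cost two and four forward passes, respectively.

## 4 Methodology

### 4.1 Polynomial Decomposition of IF Computation

Let $[\mu,\Lambda]$, with $0<\mu<\Lambda$, contain the spectrum of $H$. Define

$$
\kappa=\frac\Lambda\mu,\quad
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad
c=\frac{\Lambda+\mu}2,\quad
s=\frac{(\sqrt\Lambda+\sqrt\mu)^2}4,\quad
\gamma=\sqrt{\mu\Lambda},
$$

and

$$
E_k=\frac12\Big(\frac1\mu-\frac1\Lambda\Big)\rho^k .
$$

The polynomials

$$
p_0=\frac c{\gamma^2},\qquad
p_1(x)=\frac{2s-x}{\gamma^2},\qquad
p_{t+1}=\Big(1+\rho^2-\frac xs\Big)p_t-\rho^2p_{t-1}+\frac1s \tag{3}
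$$

satisfy $|p_k(x)-1/x|\le E_k$ on $[\mu,\Lambda]$ (Lemma 7). We evaluate $p_k(H)g$ with one sketch of $g$ and $k$ sketched Hessian products, each using $K$ fresh directions.

When $K\ll d$, each sketch can enlarge its input by a factor of about $\sqrt{d/K}$, so the output can be far from $H^{-1}g$ in norm. The noise of the last sketch, however, is spread over all $d$ coordinates. A fixed candidate therefore sees noise of order only $(d/K)^{k/2}K^{-1/2}$, which is small once $K\gg d^{k/(k+1)}$.

### 4.2 HB-ZOIF: Heavy-Ball Influence Estimation

The inputs are a degree $k\ge0$, a sketch size $K$ and a radius $\alpha$. Each sketch draws new independent directions $u_1,\dots,u_K\sim\mathcal N(0,I_d)$ and new independent uniform sample indices $i_1,\dots,i_K$.

#### 4.2.1 Step 1: Proxy Gradient Sketch

With indices drawn from the proxy set, compute

$$
\hat g=\frac1K\sum_{j=1}^K D_{z'_{i_j}}(u_j)\,u_j .
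$$

#### 4.2.2 Step 2: Sketched Heavy-Ball Recursion

With indices drawn from the pool, the sketch used at iteration $t$ is

$$
\hat H_t(v)=\lambda v+\frac1K\sum_{j=1}^K D^2_{z_{i_j}}(u_j,v)\,u_j .
$$

Compute $v_0,\dots,v_k$ from

$$
v_0=\frac c{\gamma^2}\hat g,\qquad
v_1=\frac{2sv_0-\hat H_0(v_0)}c,\qquad
v_{t+1}=v_t+\rho^2(v_t-v_{t-1})+\frac{\hat g-\hat H_t(v_t)}s .
$$

#### 4.2.3 Step 3: Directional Score Estimation

Return $w_i=-m_pD_{z_i}(v_k)$ for $i=1,\dots,n$.

**Remark.** The three steps use at most $(4k+2)K+2n$ single-sample forward passes. They store a constant number of parameter-sized vectors and no backpropagation graph. All evaluations lie within distance $\alpha$ of $\theta_0$, which is why the last term of (2) disappears.

### 4.3 Theoretical Properties

We first bound the error of HB-ZOIF, then prove that its dimension dependence is optimal, and finally treat low effective rank. The proofs are in Appendix A.

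#### 4.3.1 Deviation Between HB-ZOIF and FOIF

**Assumption 1.** $\|H_i\|\le M$ for $i=1,\dots,n$.

**Assumption 2.** All candidate and proxy gradients at $\theta_0$ have norm at most $G$.

**Assumption 3.** $H_0\succeq\mu I$, where $0<\mu<M$.

**Assumption 4.** On a ball of radius $\alpha_0>0$ around $\theta_0$, every per-sample loss has an $L_H$-Lipschitz Hessian.

These are the four conditions of He et al., with the first three imposed only at $\theta_0$ and the fourth on an arbitrarily small ball. We set $\Lambda=M$.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Fix $k\ge0$ and $\delta\in(0,1)$, and let $\nu=\log(13n(k+1)^2/\delta)$. Take $K\ge\nu$ and any $\alpha\le\alpha_0$ with*

$$
L_H\,\alpha\,d\,\max\{3/M,\ \alpha/G\}\le\sqrt{\nu/K}. \tag{4}
$$

*Then, with probability at least $1-\delta$,*

$$
\max_{i\le n}|\mathcal I(z_i)-w_i|
\le m_pG^2E_k+500\,\kappa\,\frac{m_pG^2}{\mu}\,\Gamma^k\sqrt{\frac\nu K}, \tag{5}
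$$

*where*

$$
\Gamma=\max\Big\{1,\ \Big(\sqrt\rho+12\big(\tfrac{d+\nu}{K}\big)^{1/4}\Big)^2\Big\}.
$$

Condition (4) restricts only the radius and costs no forward passes. The probability covers the sampling of data as well as directions, so there is no separate subsampling error.

For $K\le d+\nu$ and fixed $k$ and $\kappa$, the second term of (5) has order

$$
\frac{m_pG^2}{\mu}\sqrt{\frac{\nu(d+\nu)^k}{K^{k+1}}}.
$$

For $K\ge24^4\kappa^2(d+\nu)$ we have $\Gamma=1$, because $1-\sqrt\rho\ge1/(2\sqrt\kappa)$. In that range the bound contains no dimension factor, and it can be made arbitrarily small by increasing $k$ and $K$.

#### 4.3.2 Optimality Among Forward-Only Methods

**Theorem 2.** *Let $k\ge1$, $N=\lfloor d/(k+1)\rfloor\ge2$, and $1\le Q\le\frac15(N-1)^{k/(k+1)}$. There is a random instance with quadratic losses satisfying Assumptions 1–4, together with a uniform sign $\sigma$, such that*

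$$
\mathcal I(z_i)=(-1)^i\,\sigma\,m_pG^2E_{k-1}\qquad(i=1,\dots,n).
$$

*Every algorithm making at most $Q$ forward passes guesses $\sigma$ with probability at most*

$$
\frac12+\sqrt{\frac{Q^{k+1}}{2(N-1)^k}}<\frac23 .
$$

The obstruction also applies to ranking. For even $n$, half of the candidates are helpful and half are harmful, and the two groups are separated by a gap $2m_pG^2E_{k-1}$. Identifying the helpful half is the same as guessing $\sigma$.

Let $Q^*(\varepsilon)$ be the least worst-case number of forward passes that guarantees $\max_i|\mathcal I(z_i)-w_i|\le m_pG^2\varepsilon$, with probability at least $2/3$, on every instance satisfying the assumptions.

**Corollary 3.** *Let $k\ge1$ and $E_k<\varepsilon<E_{k-1}$. There are constants $C_1,C_2>0$, depending only on $\kappa$ and $\mu\varepsilon$, such that for all $n$, $m_p$ and $d$,*

$$
C_1\big(n+d^{\frac k{k+1}}\big)\ \le\ Q^*(\varepsilon)\ \le\ C_2\big(n+d^{\frac k{k+1}}\log^{\frac1{k+1}}(2n)\big).
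$$

*HB-ZOIF attains the upper bound.*

For example, take $\mu=1$, $M=9$ and fixed $n$, so that $E_k=\frac49\,2^{-k}$. The accuracies $0.3$, $0.2$ and $0.1$ then cost $\Theta(d^{1/2})$, $\Theta(d^{2/3})$ and $\Theta(d^{3/4})$ forward passes, respectively.

#### 4.3.3 Deviation under Low Effective Rank

We now allow damping $\lambda\ge0$, set $\Lambda=M+\lambda$, and replace Assumption 3 by the following.

**Assumption 5.** $H_0+\lambda I\succeq\mu I$ with $0<\mu<\Lambda$, and $\|H_i\|_F^2\le rM^2$ for $i=1,\dots,n$, where $1\le r\le d$.

Under Assumption 1, the Frobenius condition holds whenever each $H_i$ has rank at most $r$. Different samples may have different ranges, and full-rank Hessians with decaying spectra are also covered.

**Theorem 4.** *Under Assumptions 1, 2, 4 and 5, Theorem 1 holds for the damped score, with $r$ in place of $d$ in $\Gamma$ and with $3\sqrt{d/r}/M$ in place of $3/M$ in (4). The upper bound of Corollary 3 holds with $r$ in place of $d$. If $\lambda=\mu$, so that the curvature condition reads $H_0\succeq0$, then Theorem 2 and the lower bound of Corollary 3 also hold with $r$ in place of $d$.*

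## 5 Conclusion

At any fixed accuracy and condition number, influence scores can be estimated with a number of forward passes that is sublinear in the dimension. The optimal exponent takes the values $1/2,2/3,3/4,\dots$ and changes exactly at the errors of best polynomial approximation to $1/x$.

These results assume exact loss values. The constants are not optimized, and we report no experiments. We leave open the complexity at the thresholds $\varepsilon=E_k$ and the necessity of the logarithmic factor in Corollary 3.

## A Theoretical Results and Proofs

### A.1 Notation for the Proofs

Put $h=(\Lambda-\mu)/2$. Direct calculation gives

$$
c=s(1+\rho^2),\quad h=2s\rho,\quad \gamma=s(1-\rho^2),\quad \mu=s(1-\rho)^2,
$$

$$
c-\gamma=h\rho,\quad c^2-h^2=\gamma^2,\quad E_k=h\rho^k/\gamma^2,\quad \Lambda/4\le s\le\Lambda .
$$

We use three standard inequalities.

- **(F1)** (Pinelis and Sakhanenko, 1986.) Let $X_j$ be independent centered Euclidean random vectors with $\sum_j\mathbb E\|X_j\|^p\le\frac{p!}2Vb^{p-2}$ for all integers $p\ge2$. Then $\Pr(\|\sum_jX_j\|\ge t)\le2\exp\big(-t^2/(2V+2bt)\big)$.
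- **(F2)** (Laurent and Massart, 2000.) $\Pr(\chi_m^2>5m)\le e^{-m}$.
- **(F3)** (Gaussian concentration.) If $Z$ is centered Gaussian with covariance at most $\sigma^2I$, then $\|BZ\|\le\sigma(\|B\|_F+\sqrt{2\nu}\,\|B\|)$ with probability at least $1-e^{-\nu}$.

### A.2 Proof of Theorem 1

We work under Assumption 5, with the values of $\Gamma$ and $\alpha$ specified in Theorem 4. Theorem 1 is the case $\lambda=0$, $r=d$. Write

$$
\zeta=\sqrt{\nu/K}\le1,\qquad \beta=17\sqrt{(r+\nu)/K}.
$$

The error splits as

$$
\frac{|\mathcal I(z_i)-w_i|}{m_p}\le
\underbrace{|g_i^\top(H^{-1}-p_k(H))g|}_{\text{Term A}}
+\underbrace{|g_i^\top(p_k(H)g-v_k)|}_{\text{Term B}}
+\underbrace{|g_i^\top v_k-D_{z_i}(v_k)|}_{\text{Term C}} .
$$

#### A.2.1 Finite-Difference and Sketching Errors

**Lemma 5.** *For all $u,v$ and every sample $z$,*

$$
|D_z(u)-\nabla\ell(\theta_0,z)^\top u|\le\frac{L_H\alpha^2}6\|u\|,\qquad
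|D^2_z(u,v)-u^\top\nabla^2\ell(\theta_0,z)v|\le\frac{L_H\alpha}2\|u\|\|v\|.
$$

*Proof.* By homogeneity, take $u$ and $v$ to be unit vectors. In $D_z$ the second-order Taylor terms cancel, and each of the two remainders is at most $L_H\alpha^3/6$. For the second claim, use

$$
D_z^2(u,v)=\iint_{[-1/2,1/2]^2}u^\top\nabla^2\ell(\theta_0+\alpha(tu+t'v),z)\,v\,dt\,dt'
$$

and $\iint(|t|+|t'|)\,dt\,dt'=1/2$. ∎

**Lemma 6.** *Let $x_1,\dots,x_K$ be i.i.d. vectors with $\|x_j\|\le W$, independent of the Gaussian directions $u_j$. Let $\xi=\frac1K\sum_ju_ju_j^\top x_j-\mathbb Ex_1$. For any fixed matrix $B$ and $1\le\nu\le K$, with probability at least $1-4e^{-\nu}$,*

$$
\|B\xi\|\le16\,W\sqrt{\frac{\|B\|_F^2+\nu\|B\|^2}{K}} .
$$

*Proof.* Write $u_j=\psi_j\bar x_j+u_j^\perp$ with $u_j^\perp\perp\bar x_j$, taking $\bar x_j$ to be a fixed unit vector if $x_j=0$. The $\psi_j$ are standard normal and independent of the $x_j$. Then $\xi=\xi'+\xi''$, where

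$$
\xi'=\frac1K\sum_j(\psi_j^2x_j-\mathbb Ex_1),\qquad
\xi''=\frac1K\sum_j\psi_j\|x_j\|u_j^\perp .
$$

The summands of $\xi'$ are centered and satisfy

$$
\mathbb E\|\psi_j^2x_j-\mathbb Ex_1\|^p\le(2W)^p(2p-1)!!\le\tfrac{p!}2(4W)^p .
$$

Apply (F1) with $V=16KW^2$, $b=4W$ and $t=12W\sqrt{K\nu}$. It gives $\|\xi'\|\le12W\sqrt{\nu/K}$, except with probability $2e^{-\nu}$.

Given all pairs $(x_j,\psi_j)$, the vector $\xi''$ is centered Gaussian with covariance at most $W^2K^{-2}(\sum_j\psi_j^2)I$. By (F2) and (F3), except with probability $2e^{-\nu}$,

$$
\|B\xi''\|\le W\sqrt{5/K}\,\big(\|B\|_F+\sqrt{2\nu}\,\|B\|\big).
$$

Add the two bounds and apply Cauchy–Schwarz, noting that $5+(12+\sqrt{10})^2<16^2$. ∎

#### A.2.2 Polynomial Approximation Error (Term A)

Define $R_{-1}=0$, $R_0=1$ and $R_{t+1}=(1+\rho^2-x/s)R_t-\rho^2R_{t-1}$. The next lemma is classical (see Kraus et al., 2012), and we include a short verification.

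**Lemma 7.** *On $[\mu,\Lambda]$ we have $|1/x-p_t(x)|\le E_t$, $|p_t(x)|\le2/\mu$, and $|R_t(x)|\le(t+1)\rho^t$.*

*Proof.* Write $x=c-h\cos\phi$ and $\omega=e^{\mathrm i\phi}$. Then $x=s|1-\rho\omega|^2$ and $1+\rho^2-x/s=2\rho\cos\phi$. We claim that

$$
\frac1x-p_t(x)=E_t\,\mathrm{Re}\Big[\omega^t\,\frac{\omega-\rho}{1-\rho\omega}\Big].
$$

Both sides satisfy $y_{t+1}=2\rho\cos\phi\;y_t-\rho^2y_{t-1}$. The fraction equals $(s/x)(\omega-2\rho+\rho^2\omega^{-1})$. At $t=0$ and $t=1$, the right side is therefore $(\gamma^2-cx)/(\gamma^2x)$ and $(\gamma^2-2sx+x^2)/(\gamma^2x)$, in agreement with (3). This proves the claim.

The fraction has modulus one, which gives the first bound. The second follows from $E_t\le1/(2\mu)$. The third follows from $R_t(x)=\rho^t\sin((t+1)\phi)/\sin\phi$. ∎

Hence Term A is at most $G^2E_k$.

#### A.2.3 Steps 1–2: Propagated Sketching Error (Term B)

Let

$$
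\mathcal B=\{H_1/M,\dots,H_n/M,\ \sqrt{r/d}\,I\},\qquad \|v\|_*=\max_{B\in\mathcal B}\|Bv\|.
$$

Every $B\in\mathcal B$ has $\|B\|\le1$ and $\|B\|_F^2\le r$. Moreover $\|v\|\le\sqrt{d/r}\,\|v\|_*$.

Put $e=\hat g-g$ and $e_j=\hat H_j(v_j)-Hv_j$. Subtracting (3) from the recursion in Step 2 gives

$$
v_t=p_t(H)(g+e)-\sum_{j=0}^{t-1}\eta_jR_{t-1-j}(H)e_j, \tag{6}
$$

where $\eta_0=1/c$ and $\eta_j=1/s$ for $j\ge1$. In both cases $\eta_jM\le4$.

**The good event.** Consider one of the $k+1$ sketches, and condition on all earlier ones. Its error $e'$ is the sum of a vector $\xi$ as in Lemma 6 and a finite-difference error. Here $W=G$ if $e'=e$, and $W=M\|v_j\|_*$ if $e'=e_j$.

By (F2), the directions of this sketch have mean squared norm at most $5d$, except with probability $e^{-\nu}$. Lemma 5 then bounds the finite-difference error by $\frac56L_H\alpha^2d$ for $e$, and by $\frac52L_H\alpha d\sqrt{d/r}\,\|v_j\|_*$ for $e_j$. By the radius condition, each is at most $\zeta W$.

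For a fixed polynomial $f$, a matrix $B\in\mathcal B$ and an index $i$, Lemma 6 now gives

$$
\|Bf(H)e'\|\le\beta W\|f(H)\|,\qquad
|g_i^\top f(H)e'|\le24\,\zeta\,GW\|f(H)\|, \tag{7}
$$

each with additional failure probability at most $4e^{-\nu}$. We require the following instances of (7), for all $B$ and all $i$.

- For $e$: the first inequality with $f=p_0,\dots,p_k$, and the second with $f=p_k$.
- For $e_j$: the first inequality with $f=R_0,\dots,R_k$, and the second with $f=R_{k-1-j}$.

There are at most $3n(k+1)$ inequalities per sketch. The total failure probability is thus at most $13n(k+1)^2e^{-\nu}=\delta$. From now on we assume that all of them hold.

**Growth of the iterates.** Equations (6) and (7) and Lemma 7 yield

$$
\|v_t\|_*\le\frac{2G(1+\beta)}\mu+4\beta\sum_{j<t}(t-j)\rho^{t-1-j}\|v_j\|_* . \tag{8}
$$

Let

$$
S=\sum_{l\ge1}l\rho^{l-1}\Gamma^{-l}=\frac{\Gamma}{(\Gamma-\rho)^2}.
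$$

Since $8\cdot17\le12^2$, we have $\sqrt\Gamma-\sqrt\rho\ge\sqrt{8\beta}$. Hence $\Gamma-\rho\ge\sqrt{8\beta\Gamma}$, and so $S\le1/(8\beta)$. Since $\Gamma\ge1$, we also have $S\le(1-\rho)^{-2}=s/\mu\le\kappa$. Therefore

$$
4\beta S\le\tfrac12,\qquad(1+\beta)S\le\kappa+\tfrac18 .
$$

The first of these inequalities and induction in (8) give

$$
\|v_t\|_*\le\frac{4G(1+\beta)}\mu\,\Gamma^t\qquad(0\le t\le k). \tag{9}
$$

**The scalar error.** Apply the second inequality of (7) to (6), and then use (9):

$$
\begin{aligned}
\text{Term B}
&\le\frac{48\zeta G^2}\mu+96\,\zeta G\sum_{j<k}(k-j)\rho^{k-1-j}\|v_j\|_*\\
&\le\frac{\zeta G^2}\mu\big(48+384(1+\beta)S\,\Gamma^k\big)
\le(96+384\kappa)\frac{\zeta G^2}\mu\Gamma^k .
\end{aligned}
$$

#### A.2.4 Step 3: Directional Finite-Difference Error (Term C)

We have $L_H\alpha^2\le\zeta G/d$ and $1+\beta\le1+17\sqrt{r+1}\le26\sqrt r$. By Lemma 5 and (9),

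$$
\text{Term C}\le\frac{\zeta G}{6d}\sqrt{\frac dr}\cdot\frac{104\sqrt r\,G}\mu\,\Gamma^k\le\frac{18\,\zeta G^2}\mu\,\Gamma^k .
$$

Adding the three terms and using $114+384\kappa\le500\kappa$ proves (5). ∎

### A.3 Proof of Theorem 2

The instance hides $\sigma$ in a chain of $k$ rotations. We show that $Q$ adaptive queries reveal no more than the $Q\times Q$ corners of the chain, and that these corners carry little information about $\sigma$.

#### A.3.1 The Hard Instance

**Lemma 8.** *For every $k\ge1$ there is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,k$, with $\mu I\preceq J\preceq\Lambda I$ and $(J^{-1})_{k0}=E_{k-1}$.*

*Proof.* The form $F_0(p,q)=cp^2-2hpq+cq^2$ has eigenvalues $\mu$ and $\Lambda$. For $k=1$ take its matrix, whose inverse has off-diagonal entry $h/\gamma^2=E_0$.

For $k\ge2$, put $\tau=\sqrt{h\rho/\gamma}$ and define $J$ by

$$
y^\top Jy=\gamma(y_0-\tau y_1)^2+\gamma y_1^2+s\sum_{j=2}^{k-1}(y_j-\rho y_{j-1})^2+\gamma(y_k-\tau y_{k-1})^2 . \tag{10}
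$$

The form $F(p,q)=\gamma(p-\sqrt2\,\tau q)^2+\gamma q^2$ has trace $2c$ and determinant $\gamma^2$, so its eigenvalues are also $\mu$ and $\Lambda$. Using $\frac12F_0(p,q)=s(q-\rho p)^2+\frac\gamma2(p^2-q^2)$ and telescoping, we get

$$
y^\top Jy=F\Big(y_0,\frac{y_1}{\sqrt2}\Big)+\sum_{j=2}^{k-1}F_0\Big(\frac{y_{j-1}}{\sqrt2},\frac{y_j}{\sqrt2}\Big)+F\Big(y_k,\frac{y_{k-1}}{\sqrt2}\Big).
$$

The squares of all the arguments sum to $\|y\|^2$, so $\mu I\preceq J\preceq\Lambda I$.

Now let $y\sim\mathcal N(0,J^{-1})$. The $k+1$ linear forms squared in (10) are independent random variables, and $y_1$ has variance $1/\gamma$. In terms of these forms, the coefficient of $y_1$ is $\tau$ in $y_0$ and $\tau\rho^{k-2}$ in $y_k$. No other form occurs in both. Thus

$$
(J^{-1})_{k0}=\tau^2\rho^{k-2}/\gamma=h\rho^{k-1}/\gamma^2=E_{k-1}. \qquad∎
$$

Let $b$ be uniform on the unit sphere $\mathbb S\subset\mathbb R^N$, and let $U_1,\dots,U_k$ be Haar distributed on $O(N)$. Take these objects and $\sigma$ to be independent. Put

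$$
V_j=U_j\cdots U_1,\qquad a=\sigma V_kb,\qquad X=(b,U_1,\dots,U_k,a),
$$

and let $P_\sigma$ be the law of $X$ given $\sigma$.

Split $x=\theta-\theta_0$ into blocks $x_0,\dots,x_k\in\mathbb R^N$ and a remainder $x_*$. Define a symmetric matrix $H$ and the losses by

$$
x^\top Hx=\sum_{j=0}^kJ_{jj}\|x_j\|^2+2\sum_{j=1}^kJ_{j,j-1}\,x_j^\top U_jx_{j-1}+\mu\|x_*\|^2,
$$

$$
\ell(\theta,z_i)=\tfrac12x^\top Hx-(-1)^iG\,a^\top x_k,\qquad
\ell(\theta,z'_j)=\tfrac12x^\top Hx+G\,b^\top x_0 .
$$

On the first $k+1$ blocks, $H=\mathcal V(J\otimes I_N)\mathcal V^\top$ with $\mathcal V=\mathrm{diag}(I,V_1,\dots,V_k)$. Assumptions 1–4 therefore hold, and the $(k,0)$ block of $H^{-1}$ is $E_{k-1}V_k$. Since $a^\top V_kb=\sigma$, the scores are those stated in the theorem.

#### A.3.2 Removing Adaptivity

Let $C_t(X)$ consist of the first $t$ coordinates of $a$ and $b$, together with the top-left $t\times t$ corner of each $U_j$. Let $\mathcal K_t\subset O(N)$ be the subgroup that fixes the first $t$ coordinate vectors.

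**Lemma 9.** *For a deterministic algorithm making $Q\le N$ queries, there is a map $\Psi$ such that, under each of $P_+$ and $P_-$, the transcript has the law of $\Psi(C_Q(X))$.*

*Proof.* An element $O=(O_0,\dots,O_k)\in O(N)^{k+1}$ acts blockwise on queries, and it acts on instances by

$$
O\cdot X=\big(O_0b,\ (O_jU_jO_{j-1}^\top)_{j=1}^k,\ O_ka\big).
$$

This action preserves $P_\sigma$. The loss of $O\cdot X$ at $Ox$ equals the loss of $X$ at $x$.

We construct rotations $O^{(t)}$ by induction so that $X^{(t)}=O^{(t)}\cdot X$ has two properties:

1. $X^{(t)}$ has law $P_\sigma$.
2. $O^{(t)}$ and the first $t$ answers are functions of $C_t(X^{(t)})$, and these functions do not depend on $\sigma$.

For $t=0$ take the identity. Given step $t$, the next query $(x,z)$ and the vector $y=O^{(t)}x$ are functions of $C_t(X^{(t)})$. Using Householder reflections, choose $R\in\mathcal K_t^{k+1}$ as a function of $y$, so that each of the $k+1$ blocks of $Ry$ is supported on its first $t+1$ coordinates. Set $O^{(t+1)}=RO^{(t)}$.

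The group $\mathcal K_t^{k+1}$ preserves both $P_\sigma$ and $C_t$. It therefore preserves the conditional law of $X^{(t)}$ given $C_t(X^{(t)})$. Hence $X^{(t+1)}=R\cdot X^{(t)}$ has law $P_\sigma$, and $C_t(X^{(t+1)})=C_t(X^{(t)})$. The new answer is the loss of $X^{(t+1)}$ at $Ry$, which depends only on $C_{t+1}(X^{(t+1)})$. Taking $t=Q$ completes the proof. ∎

#### A.3.3 Information Carried by the Corners

**Lemma 10.** *Under the hypothesis of Theorem 2, the total variation distance between the laws of $C_Q(X)$ under $P_+$ and $P_-$ satisfies*

$$
\mathrm{TV}^2\le\frac{2Q^{k+1}}{(N-1)^k}.
$$

*Proof.* **Spherical harmonics.** Give $\mathbb S$ its uniform probability measure, and let $(\pi(U)f)(x)=f(U^{-1}x)$. We use the following standard facts (Dai and Xu, 2013, Chapter 1).

- $L^2(\mathbb S)$ is the orthogonal sum of the spaces $\mathcal H_j$ of spherical harmonics of degree $j$. Each $\mathcal H_j$ is irreducible under $\pi$.
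- The homogeneous polynomials of degree $j$ decompose as $\mathcal P_j=\mathcal H_j\oplus\|x\|^2\mathcal P_{j-2}$.
- The dimension of $\mathcal H_j$ is $D_j=\binom{N+j-2}j+\binom{N+j-3}{j-1}\ge\binom{N+j-2}j$.

Let $\Pi$ be the average of $\pi(R)$ over Haar $R\in\mathcal K_Q$. It is the orthogonal projection onto the $\mathcal K_Q$-invariant functions, and it preserves each $\mathcal H_j$.

Since $Q<N$, the invariant polynomials are exactly the polynomials in the algebraically independent quantities $x_1,\dots,x_Q,\|x\|^2$. Subtracting the number of degree-$(j-2)$ invariants from the number of degree-$j$ invariants shows that $\Pi$ has rank

$$
q_j=\binom{Q+j-1}j
$$

on $\mathcal H_j$.

**Test functions as traces.** Consider the compact set of all corners $C_Q(b,U,a)$, where $a,b\in\mathbb S$ and $U\in O(N)^k$ are unrestricted. By the Stone–Weierstrass theorem, $2\,\mathrm{TV}$ is the supremum of $|\mathbb E_+\varphi-\mathbb E_-\varphi|$ over polynomials $\varphi$ with $|\varphi|\le1$ on this set. Fix such a $\varphi$, and define

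$$
(\Phi_Uf)(b)=\int_{\mathbb S}\varphi(C_Q(b,U,a))\,f(a)\,da .
$$

This operator has finite rank and vanishes on $\mathcal H_j$ for $j>\deg\varphi$. Its kernel is bounded by one, so $\|\Phi_U\|_F\le1$. For every $V\in O(N)$,

$$
\int_{\mathbb S}\varphi(C_Q(b,U,Vb))\,db=\mathrm{tr}\big(\Phi_U\pi(V)\big).
$$

Indeed, this is immediate for product kernels $f_1(a)f_2(b)$, and it extends by linearity. Thus $\mathbb E_\sigma\varphi=\mathbb E_U\,\mathrm{tr}(\Phi_U\pi(\sigma V_k))$.

Replace each $U_l$ by $R_lU_lR_l'$, with independent Haar elements $R_l,R_l'\in\mathcal K_Q$. This changes neither the law of $U$ nor the operator $\Phi_U$. Averaging over these elements replaces $\pi(V_k)$ by

$$
T_U=\Pi\,\pi(U_k)\,\Pi\cdots\Pi\,\pi(U_1)\,\Pi .
$$

Let $T_{U,j}$ be the restriction of $T_U$ to $\mathcal H_j$, extended by zero. Since $\pi(-I)=(-1)^j$ on $\mathcal H_j$, Cauchy–Schwarz gives

$$
\frac{|\mathbb E_+\varphi-\mathbb E_-\varphi|}2
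=\Big|\mathbb E\,\mathrm{tr}\Big(\Phi_U\sum_{\substack{j\text{ odd}\\ j\le\deg\varphi}}T_{U,j}\Big)\Big|
\le\Big(\sum_{j\ge1}\mathbb E\|T_{U,j}\|_F^2\Big)^{1/2}. \tag{11}
$$

**The effect of one rotation.** Let $A$ be a fixed operator on $\mathcal H_j$. The symmetric operator $\mathbb E[\pi(U_l)AA^\top\pi(U_l)^\top]$ commutes with $\pi$. By irreducibility it equals $(\|A\|_F^2/D_j)I$. Hence

$$
\mathbb E\|\Pi\pi(U_l)A\|_F^2=\frac{q_j}{D_j}\|A\|_F^2 .
$$

Start from $A=\Pi$ and apply this identity to the $k$ independent rotations in turn. We obtain

$$
\mathbb E\|T_{U,j}\|_F^2=\frac{q_j^{k+1}}{D_j^k}\le\prod_{l=0}^{j-1}\frac{(Q+l)^{k+1}}{(1+l)(N-1+l)^k}. \tag{12}
$$

**Summing over degrees.** Put $P=(N-1)^{k/(k+1)}$, so that $P\ge5Q$. Hölder's inequality gives

$$
(1+l)^{\frac1{k+1}}(N-1+l)^{\frac k{k+1}}\ge P+l .
$$

So (12) is at most $t_j^{k+1}$, where $t_j=\prod_{l<j}\frac{Q+l}{P+l}\le Q/P$. The identity

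$$
(P-Q-1)\,t_j=(P+j-1)\,t_j-(P+j)\,t_{j+1}
$$

telescopes to $\sum_{j\ge1}t_j\le Q/(P-Q-1)\le2Q/P$. Therefore $\sum_{j\ge1}t_j^{k+1}\le2(Q/P)^{k+1}$, and (11) proves the lemma. ∎

To finish, fix the random seed of the algorithm. By Lemma 9, its two transcript laws are within total variation distance $\mathrm{TV}$. Its probability of guessing $\sigma$ is therefore at most $(1+\mathrm{TV})/2$. Lemma 10 and averaging over the seed give the bound in Theorem 2, which is at most $\frac12+\frac1{\sqrt{50}}<\frac23$. ∎

### A.4 Proof of Corollary 3

**Upper bound.** Take $\delta=1/3$ and

$$
K=\big\lceil C(d+\nu)^{k/(k+1)}\nu^{1/(k+1)}\big\rceil
$$

with $C\ge1$. Then $K\ge C\nu$. Choose $\alpha$ to satisfy (4). Since $\Gamma\le169\max\{1,\sqrt{(d+\nu)/K}\}$, we have

$$
\Gamma^k\sqrt{\nu/K}\le169^k\max\Big\{\frac\nu K,\ \frac{\nu(d+\nu)^k}{K^{k+1}}\Big\}^{1/2}\le\frac{169^k}{\sqrt C}.
$$

Choose $C$ so that $500\,\kappa\,169^k/\sqrt C\le\mu(\varepsilon-E_k)$. Then (5) is at most $m_pG^2\varepsilon$.

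The cost is at most $(4k+2)K+2n$. The stated bound follows from

$$
(d+\nu)^{k/(k+1)}\nu^{1/(k+1)}\le d^{k/(k+1)}\nu^{1/(k+1)}+\nu
$$

and $\nu=O_k(\log2n)$.

**Lower bound.** On the instance of Theorem 2, an error smaller than $m_pG^2E_{k-1}$ reveals $\sigma$ through the sign of $w_1$. Hence $Q^*(\varepsilon)=\Omega_k(d^{k/(k+1)})$ once $d$ exceeds a constant depending on $k$.

Next, fix a unit vector $u$. Give candidate $i$ the loss $\frac\mu2\|x\|^2+\sigma_iGu^\top x$, with independent uniform signs $\sigma_i$, and give every proxy sample the loss $\frac\mu2\|x\|^2+Gu^\top x$. The scores are $-\sigma_im_pG^2/\mu$.

With fewer than $n$ passes, some candidate is never queried, and its sign is uniform given the transcript. Since $\varepsilon<1/\mu$, the success probability is at most $1/2$. Thus $Q^*(\varepsilon)\ge n\ge1$, which also covers the remaining small values of $d$. ∎

### A.5 Proof of Theorem 4

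Section A.2 proves the deviation bound for general $r$ and $\lambda$. The upper-bound calculation in Section A.4 then applies with $r$ in place of $d$.

For the lower bound, let $\lambda=\mu$. Construct $H$ as in Section A.3, with $\Lambda=M+\lambda$ and $N=\lfloor r/(k+1)\rfloor$, and subtract $\frac\lambda2\|x\|^2$ from every loss. Each per-sample Hessian is then $H-\mu I$. It has spectrum in $[0,M]$ and rank at most $(k+1)N\le r$, so Assumptions 1, 2, 4 and 5 hold.

The damped Hessian is $H$, so the scores keep the form given in Theorem 2. The subtracted term does not depend on $X$, so Lemmas 9 and 10 apply unchanged. The same subtraction in the last instance of Section A.4 gives the lower bound $n$. ∎
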